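\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\mprop}{m_{\mathrm{prop}}}
\newcommand{\rtar}{r_{\mathrm{target}}}

\begin{document}

\title{A short proof of the corrected zero level set theorem
for multi-objective minimum time control}
\author{Claude}
\date{Autonomous unpublished manuscript}
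\maketitle

\begin{abstract}
For a state-constrained problem of minimal fuel and minimal time,
Vertovec, Ober-Bl\"obaum and Margellos state that the zero level set of
an auxiliary value function equals a set $\Sigma$ found by following
rays from the utopian point. As printed, this equality is false, because
the level set also contains one or two half-lines parallel to the axes.
We give a short, self-contained proof of the equality with these
half-lines added. For feasible problems with bounded Lipschitz dynamics,
an inward pointing condition and signed distance penalties, it holds if
and only if the initial state is interior and the value function
satisfies a weak form of a consistency requirement imposed by those
authors. The proof rests on one local perturbation and Gronwall's
inequality. It uses no convexity, no existence of optimal controls and
no theorem on neighboring feasible trajectories.
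\end{abstract}

\section{Introduction}

Level set methods turn a state-constrained control problem into an
unconstrained one, whose value function records by its sign whether a
given cost can be achieved \cite{Margellos2011,Altarovici2013}.
D\'esilles and Zidani \cite{Desilles2019} used such a function to
characterize Pareto fronts; see also \cite{Chorobura}. Building on their
work, Vertovec, Ober-Bl\"obaum and Margellos \cite{Vertovec2021} treat a
low-thrust orbit transfer in which the final time is one of the two
objectives. Their main result, \cite[Theorem~3.3]{Vertovec2021},
identifies the zero level set of the value function $\vartheta$ with a
set $\Sigma$ from which weakly Pareto optimal trajectories are
reconstructed. Their later paper \cite{Vertovec2022} works with the
sublevel set instead.

The difficulty is to show that $\vartheta$ is strictly negative at every
strictly dominated cost. For this, a trajectory that touches the
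boundary of the constraint set must be replaced by an interior one of
nearly the same cost. In \cite[(III.7)]{Vertovec2021} such a replacement
is asserted, with a linear error bound, but is not constructed. The
standard tools for this step are the theorems on neighboring feasible
trajectories \cite{Soner1986,Frankowska2000,Bettiol2012}; see
\cite{Augier2025} for a recent application. Their proofs obtain
constants that are uniform along the boundary and then propagate an
error estimate through a subdivision of the time interval.

We avoid both steps, since only the final time and state have to be
approximated and no rate is needed. We take the last time at which the
given trajectory can be approximated by end points of interior
trajectories, and show that one local perturbation carries us past it.
The perturbation, a short inward push followed by the delayed control,
is due to Soner \cite{Soner1986}, and is combined with cones of inward
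directions in \cite{Frankowska2000,Bettiol2012}. For closed constraint
sets the resulting approximation property is known from those works.
Our contribution is the shorter route to it and to the level set
theorem.

The statement in \cite{Vertovec2021} cannot be proved word for word. It
omits one or two half-lines, on which one objective equals its utopian
value. It also needs an interior initial state, which is used tacitly in
\cite[(III.7)]{Vertovec2021}. We prove it with these two corrections and
show that both are unavoidable. The other hypotheses come from
\cite{Vertovec2021}: feasibility, bounded Lipschitz dynamics, the inward
pointing condition, signed distance penalties, and a weakened form of
the consistency requirement \cite[(III.3)]{Vertovec2021}. The last of
these is also necessary. Under the other hypotheses, we verify it for
all but countably many target tolerances when the constraint set is
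closed away from the dry mass.

Section~II describes the dynamics and the constraints. Section~III
formulates the problem and contains the whole proof of the theorem.
Section~IV examines the hypotheses, and Section~V concludes.

\section{Modeling}

\subsection{Equations of motion}

The state $r\in\R^7$ consists of the position, the velocity and the mass
$m(r):=r_7$ of a spacecraft. A \emph{trajectory} is an absolutely
continuous solution $\br:[0,T]\to\R^7$, with $T\ge0$, of
\begin{equation*}
 \dot\br(t)=f(\br(t),\bu(t)),\qquad \br(0)=r_0,
\end{equation*}
where the thrust $\bu$ is measurable with values in $\cU\subset\R^3$.
The initial state $r_0$ is fixed throughout. The rescaling of $[0,T]$ to
$[0,1]$ in \cite{Vertovec2021} changes neither paths nor costs, so we
keep physical time. Only the following properties of $f$ matter.

\begin{assumption}\label{as:f}
The map $f:\R^7\times\cU\to\R^7$ is continuous, its mass component
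satisfies $f_7\le0$, and there are $M,L>0$ such that, for all $r,r',u$,
\begin{equation*}
 |f(r,u)|\le M,\qquad |f(r,u)-f(r',u)|\le L|r-r'|.
\end{equation*}
\end{assumption}

These are the bounds of \cite[Assumption~3.2]{Vertovec2021}, with $f$
extended outside the constraint set, as the value function requires. We
use the same control on both sides, since the two different controls
printed there would make $f$ independent of $u$. We do not assume that
$f(r,\cU)$ is convex.

\subsection{State constraints}

Let $m_{\min}$ be the dry mass, $\mprop$ the propellant capacity and
$m_{\max}:=m_{\min}+\mprop$. We are given a constraint set
$\cK\subset\{m>m_{\min}\}$ and a closed target $\cC\subset\cK$, and we
suppose that $r_0\in\cK$ and $m(r_0)\le m_{\max}$. The interior and the
closure of a set $S$ are written $\mathring S$ and $\overline S$.

\begin{definition}
A vector $b$ \emph{points into} $\cK$ at $p\in\cK$ if there is a
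$\delta>0$ such that
\begin{equation}\label{eq:cone}
\begin{gathered}
 q+sc\in\mathring\cK\quad\text{whenever}\quad q\in\cK,\\
 |q-p|\le\delta,\quad |c-b|\le\delta,\quad 0<s\le\delta.
\end{gathered}
\end{equation}
\end{definition}

This is the usual notion of a hypertangent vector; compare
\cite{Rockafellar1979}.

\begin{assumption}\label{as:in}
For each $p\in\cK$ there is a $v\in\cU$ such that $f(p,v)$ points into
$\cK$ at $p$.
\end{assumption}

\begin{remark}
Assumption~\ref{as:in} makes precise the condition
$f(p,v)\cdot\eta_p<0$, with $\eta_p$ the exterior normal, by which $\cK$
is defined in \cite{Vertovec2021}. It is void at interior points.
Suppose that $\{\phi<0\}\subset\cK\subset\{\phi\le0\}$ near a boundary
point $p$, where $\phi$ is $C^1$ and $\nabla\phi(p)=\eta_p$. If
$b\cdot\eta_p<0$ and $\delta$ is small, the mean value theorem gives
$\phi(q+sc)<\phi(q)\le0$, and \eqref{eq:cone} follows. The same argument
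applies at a corner if $b$ satisfies the inequality for each face. As in
\cite{Vertovec2021}, nothing is required where $m=m_{\min}$.
\end{remark}

\section{Optimal Control Problem}

A trajectory is \emph{admissible} if it stays in $\cK$ and ends in
$\mathring\cC$. It is \emph{interior} if it stays in $\mathring\cK$. The
cost to be minimized is
\begin{equation*}
 J(\br(T),T),\qquad\text{where}\quad J(r,t):=(-m(r),t).
\end{equation*}
Let $\cA\subset\R^2$ be the set of costs of admissible trajectories. We
assume throughout that $\cA\ne\emptyset$. The \emph{utopian point} $z^*$
has coordinates $z_i^*:=\inf_{a\in\cA}a_i$. Admissible final masses lie
in $(m_{\min},m_{\max}]$, so
\begin{equation}\label{eq:fuel}
 a_1<z_1^*+\mprop\qquad\text{for all }a\in\cA.
\end{equation}

\subsection{Pareto optimality}

Inequalities between vectors, strict or not, are meant in each
coordinate. The set of strictly dominated costs is
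\begin{equation*}
 \cD:=\{z\in\R^2: a<z\text{ for some }a\in\cA\}.
\end{equation*}
An admissible trajectory is \emph{weakly Pareto optimal} if its cost is
not in $\cD$.

The value function $\vartheta:\R^2\to\R$ is defined in \eqref{eq:value}
below. For now we use only that it is continuous, is nonincreasing in
each variable, and satisfies
\begin{align}
 a\in\cA,\ a\le z\ &\Longrightarrow\ \vartheta(z)\le0,\label{eq:P1}\\
 \vartheta(z)<0\ &\Longrightarrow\ z\in\cD.\label{eq:P2}
\end{align}
For $\mu\in\Delta:=\{\mu\ge0:\mu_1+\mu_2=1\}$ put, as in
\cite{Vertovec2021},
\begin{align*}
 \Theta(\mu)&:=\inf\{\tau\ge0:\vartheta(z^*+\tau\mu)\le0,\
 \tau\mu_1<\mprop\},\\
 \Sigma&:=\{z^*+\Theta(\mu)\mu:\mu\in\Delta,\ \Theta(\mu)<\infty\}.
\end{align*}
This is a scalarization along rays of the kind introduced in
\cite{Pascoletti1984}.

\begin{lemma}\label{lem:sigma}
If $z\in\Sigma$, then $z\notin\cD$ and $\vartheta(z)=0$.
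\end{lemma}
\begin{proof}
Write $z=z^*+\Theta(\mu)\mu$. Suppose that $a<z$ for some $a\in\cA$.
Then $\Theta(\mu)>0$, and $a\le z^*+\tau\mu$ for some
$\tau\in[0,\Theta(\mu))$. By \eqref{eq:P1}, this contradicts the
definition of $\Theta(\mu)$. Hence $z\notin\cD$, and $\vartheta(z)\ge0$
by \eqref{eq:P2}. Continuity gives $\vartheta(z)\le0$.
\end{proof}

In particular, an admissible trajectory whose cost is at most some
$z\in\Sigma$ is weakly Pareto optimal, which is
\cite[Theorem~3.1]{Vertovec2021}.

We next identify the missing half-lines. With $e_1,e_2$ the unit
vectors of $\R^2$, let
\begin{gather*}
 \tau_1:=\min\{\Theta(e_1),\mprop\},\qquad \tau_2:=\Theta(e_2),\\
 \Lambda:=\{z^*+\tau e_i: i\in\{1,2\},\ \tau_i\le\tau<\infty\}.
\end{gather*}

\begin{lemma}\label{lem:edges}
The zeros of $\vartheta$ on the two edges of the quadrant $\{z\ge z^*\}$
are exactly the points of $\Lambda$.
\end{lemma}
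\begin{proof}
The edges do not meet $\cD$, so $\vartheta\ge0$ on them. By monotonicity
and continuity, the zeros on each edge form a closed half-line or the
empty set. By \eqref{eq:fuel} and \eqref{eq:P1} we have
$\vartheta(z_1^*+\mprop,a_2)\le0$ for all $a\in\cA$. Letting
$a_2\to z_2^*$ shows that $z^*+\mprop e_1$ is a zero. The definition of
$\Theta$ now shows that the half-lines start at $\tau_1$ and $\tau_2$.
\end{proof}

\begin{remark}\label{rem:false}
Every $z\in\Sigma$ has $z_1<z_1^*+\mprop$, so the zero $z^*+\mprop e_1$
is not in $\Sigma$. Thus the printed identity
$\Sigma=\{z\in\R^2:\vartheta(z)=0\}$ fails for every feasible problem,
and $\Lambda$ has to be added.
\end{remark}

\subsection{Auxiliary value function}

Let $g$ and $\nu$ be the signed distances to $\cK$ and $\cC$, as
proposed in \cite{Vertovec2021}, or any continuous functions with
\begin{align*}
 \{g\le0\}&=\overline\cK, & \{g<0\}&=\mathring\cK,\\
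 \{\nu\le0\}&=\cC, & \{\nu<0\}&=\mathring\cC.
\end{align*}
The value function, written $\vartheta(r_0,z)$ in \cite{Vertovec2021},
is
\begin{multline}\label{eq:value}
 \vartheta(z):=\inf_{T,\,\br}\ \max\Big\{-m(\br(T))-z_1,\ T-z_2,\\
 \nu(\br(T)),\ \max_{0\le t\le T}g(\br(t))\Big\},
\end{multline}
where the infimum runs over all trajectories. It is bounded below by
$g(r_0)$. As an infimum of nonincreasing $1$-Lipschitz functions of $z$,
it is nonincreasing and $1$-Lipschitz. Properties \eqref{eq:P1} and
\eqref{eq:P2} can be read off from the signs of the four terms.

The standing requirement \cite[(III.3)]{Vertovec2021} says that
$\vartheta(w)\le0$ only if $a\le w$ for some $a\in\cA$. We need only its
consequence
\begin{equation}\label{eq:C}
 \vartheta(w)\le0,\quad w<z\quad\Longrightarrow\quad z\in\cD.\tag{C}
\end{equation}
Unlike the original requirement, \eqref{eq:C} does not ask for any
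infimum to be attained.

All the analysis is in the next lemma. Let $\cR$ be the set of end
points $(T,\br(T))$ of interior trajectories. The theorem uses the lemma
only when $\bx$ is itself a trajectory. Limits cost no extra work and
are used in Section~IV.

\begin{lemma}\label{lem:interior}
Let Assumptions \ref{as:f} and \ref{as:in} hold, and let
$r_0\in\mathring\cK$. If $\bx:[0,T]\to\cK$ is a uniform limit of
trajectories, then $(T,\bx(T))\in\overline\cR$.
\end{lemma}
\begin{proof}
The set of $t\in[0,T]$ with $(t,\bx(t))\in\overline\cR$ is closed and
contains $0$. Let $\sigma$ be its largest element, and suppose that
$\sigma<T$. Put $p:=\bx(\sigma)$, and take $b=f(p,v)$ and $\delta$
satisfying \eqref{eq:cone}. Fix $h\in(0,T-\sigma]$ with
\begin{equation*}
 Mh\le\delta,\qquad M(e^{Lh}-1)<\delta.
\end{equation*}
Let $\lambda>0$ be small. Choose a trajectory $\br$, with control $\bu$,
that is uniformly within $\lambda^2$ of $\bx$. Choose also an interior
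trajectory whose end point $(\sigma',q)$ is within $\lambda^2$ of
$(\sigma,p)$. We prolong the latter by two arcs. The constants in
$O(\cdot)$ depend only on $L$ and $M$.

First apply the control $v$ for time $\lambda$. After time
$s\in(0,\lambda]$ the state is $q+s(b+O(\lambda))$, which lies in
$\mathring\cK$ by \eqref{eq:cone}. This arc ends at
$p+\lambda b+O(\lambda^2)$.

From there apply the control $\bu|_{[\sigma,\sigma+h]}$, and write the
resulting arc as $\by(t)$, $t\in[\sigma,\sigma+h]$. The difference
$\bd:=\by-\br$ satisfies $|\dot\bd|\le L|\bd|$ and
$\bd(\sigma)=\lambda b+O(\lambda^2)$. Gronwall's inequality gives
$|\bd(t)-\bd(\sigma)|\le(e^{Lh}-1)|\bd(\sigma)|$. Hence, for small
$\lambda$,
\begin{equation*}
 |\by(t)-\bx(t)-\lambda b|
 \le\lambda M(e^{Lh}-1)+O(\lambda^2)\le\lambda\delta.
\end{equation*}
Since $\bx(t)\in\cK$ and $|\bx(t)-p|\le Mh\le\delta$, we may apply
\eqref{eq:cone} with base point $\bx(t)$ and $s=\lambda$. It gives
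$\by(t)\in\mathring\cK$.

The system is autonomous, so the three pieces form an interior
trajectory, and $(\sigma'+\lambda+h,\by(\sigma+h))\in\cR$. As
$\lambda\to0$, this point tends to $(\sigma+h,\bx(\sigma+h))$,
contradicting the maximality of $\sigma$.
\end{proof}

The corrected form of \cite[Theorem~3.3]{Vertovec2021} now follows.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:f} and \ref{as:in} hold, and let
$\cA\ne\emptyset$. If $r_0\in\mathring\cK$ and \eqref{eq:C} holds, then
\begin{equation}\label{eq:main}
 \{z\in\R^2:\vartheta(z)=0\}=\Sigma\cup\Lambda.
\end{equation}
In particular, a point $z$ off the two edges of the quadrant
$\{z\ge z^*\}$ belongs to $\Sigma$ if and only if $\vartheta(z)=0$.
\end{theorem}
\begin{proof}
Lemmas \ref{lem:sigma} and \ref{lem:edges} give the inclusion
$\supset$. Conversely, let $\vartheta(z)=0$.

We first show that $z\notin\cD$. Otherwise an admissible trajectory ends
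in the open set $\{(t,r):r\in\mathring\cC,\ J(r,t)<z\}$. By
Lemma~\ref{lem:interior}, so does an interior trajectory. For the
latter, all four terms in \eqref{eq:value} are negative, contradicting
$\vartheta(z)=0$.

By \eqref{eq:C}, every $z'>z$ lies in $\cD$, so $z\ge z^*$. If $z$ is on
an edge of the quadrant, then $z\in\Lambda$ by Lemma~\ref{lem:edges}.
Otherwise $z=z^*+\tau\mu$ with $\tau>0$, $\mu\in\Delta$ and $\mu>0$.
Choose $a\in\cA$ with $a_2<z_2$. Since $z\notin\cD$, we have
$z_1\le a_1$, and \eqref{eq:fuel} gives $\tau\mu_1<\mprop$. Each earlier
point $w$ of the ray satisfies $w<z$, so $\vartheta(w)>0$ by
\eqref{eq:C}. Therefore $\tau=\Theta(\mu)$ and $z\in\Sigma$.
\end{proof}

\section{Discussion of the Hypotheses}

\subsection{Necessity}

Neither the interior initial state nor \eqref{eq:C} can be given up.

\begin{proposition}\label{prop:nec}
If \eqref{eq:main} holds, then $r_0\in\mathring\cK$ and \eqref{eq:C}
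holds.
\end{proposition}
\begin{proof}
The set $\Sigma\cup\Lambda$ lies in $\{z\ge z^*\}$ and meets each open
ray $\{z^*+\tau\mu:\tau>0\}$ with $\mu>0$ at most once. It therefore has
empty interior. If $r_0\notin\mathring\cK$, then
$\vartheta\ge g(r_0)=0$, so by \eqref{eq:P1} $\vartheta$ vanishes on the
nonempty open set $\cD$. If \eqref{eq:C} fails for some $w<z$, then
\eqref{eq:P2} gives $0\le\vartheta(z)\le\vartheta(w)\le0$, so
$\vartheta$ vanishes on the rectangle with corners $w$ and $z$. In both
cases \eqref{eq:main} fails.
\end{proof}

This matters when the spacecraft starts with a full tank. If the bound
$m\le m_{\max}$ is part of $\cK$, then $r_0$ is a boundary point and the
zero level set contains all of $\cD$. The bound is redundant because the
mass cannot increase, and it should then be left out of $\cK$.

\subsection{Verifying the consistency requirement}

The target in \cite{Vertovec2021} is a closed set described by a
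tolerance $\epsilon>0$, which we write as
\begin{equation}\label{eq:ball}
 \cC=\{r\in\cK:|r-\rtar|\le\epsilon\}.
\end{equation}
That paper also uses, just after its equation (III.6), the property
\begin{equation}\label{eq:closed}
 \cK=\overline\cK\cap\{m>m_{\min}\}.
\end{equation}
In this setting \eqref{eq:C} can be proved, apart from exceptional
tolerances.

\begin{proposition}\label{prop:generic}
Let Assumptions \ref{as:f} and \ref{as:in} and \eqref{eq:closed} hold,
and let $r_0\in\mathring\cK$. Among the tolerances $\epsilon$ for which
the target \eqref{eq:ball} is closed and $\cA\ne\emptyset$, all but
countably many satisfy \eqref{eq:C}, and hence \eqref{eq:main}.
\end{proposition}

The proof, a second application of Lemma~\ref{lem:interior}, is in the
Appendix.

\begin{remark}
Exceptional tolerances do occur under these assumptions, because a
trajectory may graze the target before entering it. Take
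$\cK=\{m>m_{\min}\}$ and $m_{\max}=c+1$, where $c>m_{\min}+1$. Let
$\varphi$ be smooth and nonincreasing, equal to $c+1$ on $(-\infty,5/4]$
and to $c$ on $[3/2,\infty)$. Put $\epsilon=1$ and
\begin{gather*}
 f(r,u)=(1,0,\dots,0,\varphi'(r_1)),\\
 r_0=(0,\dots,0,c+1),\qquad \rtar=(1,0,\dots,0,c).
\end{gather*}
The only motion is $t\mapsto(t,0,\dots,0,\varphi(t))$. It touches $\cC$
at $t=1$, avoids $\mathring\cC$ for $t\le5/4$, and is in $\mathring\cC$
at $t=3/2$. So the problem is feasible, and \eqref{eq:C} fails for
$w=(-c-1,1)$ and $z=w+(1/4,1/4)$.
\end{remark}

\section{Conclusion}

For a feasible problem under Assumptions \ref{as:f} and \ref{as:in}, the
zero level set of $\vartheta$ is $\Sigma\cup\Lambda$ exactly when the
initial state is interior and \eqref{eq:C} holds. The state constraint
is handled by one perturbation at one point. Like \cite{Vertovec2021},
we take an inward pointing constraint set as given. A closed constraint
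on the position alone is not of this kind, since thrust acts on the
position only through the velocity, and our argument does not cover it.

\appendices
\section{Proof of Proposition \ref{prop:generic}}

We adapt the usual argument that a monotone function has countably many
jumps.

\begin{proof}
For $z\in\R^2$ let
\begin{equation*}
 \psi(z):=\inf\{|r-\rtar|:(t,r)\in\cR,\ J(r,t)<z\}.
\end{equation*}
This function, with values in $[0,\infty]$, does not depend on
$\epsilon$. We prove \eqref{eq:C} for $\epsilon$ outside the countable
set $\psi(\mathbb{Q}^2)$.

Let $\vartheta(w)\le0$ and $w<z$, and choose $z'\in\mathbb{Q}^2$ with
$w<z'<z$. For $k\ge1$, take a trajectory $\br_k$ on $[0,T_k]$ for which
the four terms in \eqref{eq:value}, evaluated at $w$, are at most $1/k$.
Prolong it to $[0,w_2+1]$ with any control. These curves start at $r_0$
and are $M$-Lipschitz. By the Arzel\`a--Ascoli theorem we may pass to a
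subsequence along which $\br_k\to\bx$ uniformly and $T_k\to T$.

In the limit, $\bx(T)\in\cC$ and $J(\bx(T),T)\le w<z'$. For $t\le T$ we
have $g(\bx(t))\le0$ and $m(\bx(t))\ge m(\bx(T))>m_{\min}$, so
$\bx(t)\in\cK$ by \eqref{eq:closed}. Lemma~\ref{lem:interior} now gives
\begin{equation*}
 \psi(z')\le|\bx(T)-\rtar|\le\epsilon.
\end{equation*}
By the choice of $\epsilon$, we have $\psi(z')<\epsilon$. Hence some
interior trajectory with cost less than $z'$ ends at distance less than
$\epsilon$ from $\rtar$. Its final state lies in $\mathring\cC$, so it
is admissible, and $z\in\cD$.
\end{proof}

\end{document}
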